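# A SHORT CONVERGENCE PROOF FOR GENERALIZED GRADIENT METHODS THAT MOVE ALONG SUBGRADIENTS OF A CONVEX ENVELOPE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Butnariu's convergence theorem for generalized gradient methods applied to a finite system of locally Lipschitz inequalities $f_i(x)\le 0$. The theorem assumes a convex envelope $f=\max_i f_i$, a solution set with nonempty interior, bounded generalized gradients, and relaxation parameters in a prescribed range proportional to $\max(0,f)$. As printed in 1990 it is false, as a one-dimensional example shows. Its proof also needs each direction used to be a subgradient of $f$, which is automatic when the $f_i$ are convex, continuously differentiable or, more generally, regular. With this condition made explicit, we derive the theorem from one inequality. The argument uses no compactness, and it gives norm convergence and a bound on the length of the trajectory in any real Hilbert space.

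## 1. Introduction

Let $X$ be a real Hilbert space and let $f_i:X\to\mathbb R$, $(i\in I)$, be finitely many locally Lipschitz functionals. The associated *feasibility problem* asks for a point $x$ such that

$$f_i(x)\le 0,\qquad (i\in I).\tag{1}$$

We write $C$ for its solution set and $f:=\max_{i\in I}f_i$ for its *envelope*. The generalized gradient method (GGM) of Butnariu [3] steps against an average of Clarke gradients of the functionals that attain this maximum. The main result of [3], its Theorem 3, asserts convergence to a solution when $X=\mathbb R^n$, $f$ is convex, $C$ has nonempty interior, the gradients are bounded by $M$, and the relaxation parameters satisfy $f_+(x^k)\le\lambda_kM^2\le 2f_+(x^k)$. Here $f_+:=\max(0,f)$.

That statement cannot be proved verbatim, because it is false (Section 3). Its proof uses the fact that the averaged direction is a subgradient of $f$, and obtains this from a formula, [3, (18)], which convexity of $f$ does not imply. We therefore state the fact as a condition, (4) below. It holds whenever that formula does, so our theorem covers every case in which the original argument is valid. In Section 2 we show that it is automatic for regular $f_i$. For arbitrary $f_i$ with convex envelope, it restricts the choice of direction only on a nowhere dense set, and it can always be met.

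The main proof is in Section 4 and uses nothing from the other sections except the definitions. It retains the endpoint $\lambda_kM^2=2f_+(x^k)$, permits any positive constant in the lower bound, and works in every dimension. In Section 5 we deduce the convergence theorem of [3] for projection methods.

The method descends from the relaxation procedure of Motzkin and Schoenberg [7] and the subgradient method of Polyak [8]. The proof in [3] establishes Fejér monotonicity and then extracts convergent subsequences of the iterates, weights, gradients and relaxation parameters. It next invokes closedness of the subdifferential and excludes the possibility that $C$ lies in a hyperplane. Related results were published by Butnariu and Mehrez [5]; we have not seen the full text of that article, and our counterexample concerns [3] only. Butnariu, Censor, Gurfil and Hadar [4] weakened the boundedness assumption for convex $f_i$, with a proof in four lemmas along the same lines.

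The shortest route that we know how to assemble from the literature has three parts. One proves Fejér monotonicity, applies Raik's theorem that a sequence which is Fejér monotone with respect to a ball has finite length ([10]; see [1, Proposition 5.10]), and then shows that the limit is feasible. Our proof uses neither Raik's theorem nor a preliminary monotonicity claim: inequality (9) below gives both convergence and feasibility. The device behind (9), testing at the point of a ball that lies farthest in the direction of the subgradient, is not ours. It underlies the proof of Raik's theorem in [1], and it is used for overrelaxed methods by Polyak [9] and by Bauschke, Wang, Wang and Xu [2, Lemma 1]. Our contribution is the resulting short proof and the correction of the statement.

## 2. The Generalized Gradient Method

For a locally Lipschitz $h:X\to\mathbb R$, Clarke's generalized derivative and generalized gradient are

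$$h^\circ(x;u):=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tu)-h(y)}{t},\qquad \partial h(x):=\{\xi\in X\mid\langle\xi,u\rangle\le h^\circ(x;u),\ (u\in X)\}.\tag{2}$$

The set $\partial h(x)$ is nonempty and convex. The functional $h$ is *regular* at $x$ if its one-sided directional derivatives at $x$ exist and equal $h^\circ(x;\cdot)$. Convex and continuously differentiable functionals are regular, and for convex $h$ the set $\partial h(x)$ is the usual subdifferential [6, Propositions 2.1.2, 2.2.7 and 2.3.6].

Put $I(x):=\{i\in I\mid f_i(x)=f(x)\}$. A *properly generated GGM sequence* starts at any $x^0\in X$ and obeys

$$x^{k+1}=x^k-\lambda_kv^k,\qquad v^k:=\sum_{i\in I(x^k)}w_k(i)\,\xi_i^k,\qquad \xi_i^k\in\partial f_i(x^k),\tag{3}$$

where the weights $w_k(i)$, $(i\in I(x^k))$, are nonnegative and sum to $1$. The condition announced in the Introduction is that $v^k$ be a subgradient of the envelope:

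$$f(x^k)+\langle v^k,y-x^k\rangle\le f(y),\qquad (y\in X,\ k\in\mathbb N).\tag{4}$$

**LEMMA 1:** *Let $f$ be convex. Suppose that, whenever $w_k(i)>0$, either $f_i$ is regular at $x^k$ or $\xi_i^k$ is the Gâteaux gradient of $f_i$ at $x^k$. Then (4) holds.*

*Proof:* Write $x=x^k$ and let $w_k(i)>0$. In either case the directional derivative of $f_i$ at $x$ exists and majorizes $\langle\xi_i^k,\cdot\rangle$. Since $f_i\le f$, with equality at $x$, and $f$ is convex,

$$\langle\xi_i^k,y-x\rangle\le\lim_{t\downarrow0}\frac{f_i(x+t(y-x))-f_i(x)}{t}\le\lim_{t\downarrow0}\frac{f(x+t(y-x))-f(x)}{t}\le f(y)-f(x).$$

Averaging over $i$ gives (4). ∎

Even without regularity, (4) excludes no problem with a convex envelope. Indeed, by [6, Proposition 2.3.12],

$$\partial f(x)\subseteq\operatorname{conv}\bigcup_{i\in I(x)}\partial f_i(x),\tag{5}$$

so every subgradient of $f$ is an admissible direction in (3). Moreover, the union of the boundaries of the finitely many closed sets $\{f_i=f\}$ is closed and nowhere dense. At a point $x$ outside it, every $f_i$ with $i\in I(x)$ coincides with $f$ near $x$, so every admissible direction is a subgradient of $f$.

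## 3. The Behavior Of GGM Sequences With And Without The Subgradient Condition

Formula (18) of [3] claims equality in (5) whenever $f$ is regular, and this would imply (4) for convex $f$. Clarke's criterion for equality, however, requires regularity of the $f_i$, $(i\in I(x))$. The difference matters.

**EXAMPLE:** Let $X=\mathbb R$, and let $f_1$ and $f_2$ be the distance functions of $(-\infty,0]$ and $(-\infty,0]\cup[2,\infty)$, respectively. The envelope $f(x)=f_1(x)=\max(0,x)$ is convex, and $C=(-\infty,0]$ has nonempty interior. Near $1$ we have $f_2(x)=1-|x-1|$. Thus

$$I(1)=\{1,2\},\qquad\partial f(1)=\partial f_1(1)=\{1\},\qquad\partial f_2(1)=[-1,1].$$

The number $M=2$ bounds all the generalized gradients. Take $x^0=1$ and $\lambda_k=1/2$ for all $k$. Then $f_+(x)\le\lambda_kM^2\le2f_+(x)$ at both $x=1$ and $x=3/2$.

(a) At $x=1$, give equal weights to the gradients $1$ and $-1$. The sequence stays at the infeasible point $1$.

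(b) At $x=1$, give all the weight to $-1\in\partial f_2(1)$. The next iterate is $3/2$, where only $f_1$ is active, and the following one is $1$. Repeating this choice gives a divergent sequence.

Both sequences satisfy all the hypotheses of [3, Theorem 3], and neither converges to a solution. Sequence (a) also contradicts the limit characterization [3, Theorem 1]. Condition (4) restores that result as follows.

**THEOREM 1:** *Suppose that $C\ne\emptyset$. If a sequence (3) satisfies (4) and $\lambda_k\ge\alpha>0$ for all $k$, and converges in norm, then its limit belongs to $C$.*

*Proof:* For $y\in C$, (4) gives

$$f(x^k)\le\langle v^k,x^k-y\rangle\le\alpha^{-1}\|x^k-x^{k+1}\|\,\|x^k-y\|\to0,$$

and $f$ is continuous. ∎

## 4. A Convergence Theorem For GGM Sequences In A Hilbert Space

The corrected form of [3, Theorem 3] is the case $X=\mathbb R^n$, $\alpha=1$ of the next result. Note that a common bound $M$ for the multifunctions $\partial f_i$ also bounds the averages $v^k$.

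**THEOREM 2:** *Suppose that $f$ is convex and that $C$ contains a closed ball with center $z$ and radius $r>0$. Let $(x^k)$ be a sequence (3) satisfying (4). Assume that, for some $M>0$ and $\alpha>0$, we have $\|v^k\|\le M$ and*

$$\alpha f_+(x^k)\le\lambda_kM^2\le2f_+(x^k),\qquad(k\in\mathbb N).\tag{6}$$

*Then $(x^k)$ converges in norm to a solution of (1), and*

$$\sum_{k=0}^\infty\|x^k-x^{k+1}\|\le\frac{\|x^0-z\|^2}{2r}.\tag{7}$$

*Proof:* Put $s^k:=x^k-x^{k+1}=\lambda_kv^k$. By (6), $\lambda_k\ge0$, and $\lambda_k=0$ when $f(x^k)\le0$. Hence (6) gives

$$\|s^k\|^2\le\lambda_k^2M^2\le2\lambda_kf(x^k),\qquad\alpha f_+(x^k)^2\le M^2\lambda_kf(x^k).\tag{8}$$

Multiply (4) by $\lambda_k$ and take $y=z+rs^k/\|s^k\|$, or $y=z$ if $s^k=0$. Since $f(y)\le0$, we obtain

$$\lambda_kf(x^k)+r\|s^k\|\le\langle s^k,x^k-z\rangle.\tag{9}$$

By (9) and the first part of (8),

$$\|x^k-z\|^2-\|x^{k+1}-z\|^2=2\langle s^k,x^k-z\rangle-\|s^k\|^2\ge2r\|s^k\|.\tag{10}$$

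Summing over $k$ proves (7), so $(x^k)$ converges to some $x^*$. The right side of (9) then tends to $0$, and the second part of (8) forces $f_+(x^k)\to0$. By continuity, $f(x^*)\le0$. ∎

The interior point cannot be replaced by mere consistency. For the single functional $f(x)=|x|$ on $\mathbb R$, with $M=1$ and $\lambda_k=2|x^k|$, we get $x^{k+1}=-x^k$.

Combining Theorem 2 with Lemma 1 gives a statement in which the weights and gradients in (3) are entirely free.

**COROLLARY 1:** *Suppose that each $f_i$ is regular, that $f$ is convex, that $\operatorname{Int}(C)\neq\emptyset$, and that $M>0$ bounds all the multifunctions $\partial f_i$. Then every sequence (3) satisfying (6) for some $\alpha>0$ converges in norm to a solution of (1).* ∎

This contains [3, Corollary 3], where the $f_i$ are convex. Taking the $f_i$ to be distance functions of closed convex sets and $M=1$, we also obtain [3, Corollaries 4 and 5]. The global bound can be localized, which recovers case (i) of [4, Theorem 4.1].

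**COROLLARY 2:** *Suppose that each $f_i$ is convex, that $f$ has Lipschitz constant $M>0$ on the ball $B(x^0,\rho)$, and that $\operatorname{Int}(C)$ meets $B(x^0,\rho/2)$. Then every sequence (3) starting at $x^0$ and satisfying (6) for some $\alpha>0$ converges in norm to a solution of (1).*

*Proof:* Lemma 1 gives (4). Choose $z\in\operatorname{Int}(C)$ with $\|x^0-z\|<\rho/2$. If $\|x^k-z\|<\rho/2$, then $x^k$ is interior to $B(x^0,\rho)$, so its subgradient $v^k$ has norm at most $M$. Therefore (10) holds for this $k$, and $\|x^{k+1}-z\|<\rho/2$. By induction $\|v^k\|\le M$ for all $k$, and Theorem 2 applies. ∎

## 5. A Convergence Criterion For Projection Algorithms

Let $Q_i$, $(i\in I)$, be closed convex subsets of $X$, with projections $P_i$ and distance functions $d_i$. Theorem 4 of [3] is proved there by a separate argument in $\mathbb R^n$. Since $\alpha$ is arbitrary in (6), it becomes a special case of Theorem 2.

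**THEOREM 3:** *Suppose that $Q=\bigcap_{i\in I}Q_i$ has nonempty interior. Let*

$$x^{k+1}=x^k+\mu_k\sum_{i\in I}w_k(i)\,(P_ix^k-x^k),\qquad(k\in\mathbb N),\tag{11}$$

*where $0<\alpha\le\mu_k\le2$, and the weights are nonnegative, sum to $1$, and vanish unless $d_i(x^k)=\max_jd_j(x^k)$. Then $(x^k)$ converges in norm to a point of $Q$.*

*Proof:* Take $f_i=d_i$, so that $C=Q$. Put $\xi_i^k:=(x^k-P_ix^k)/d_i(x^k)$ if $x^k\notin Q_i$, and $\xi_i^k:=0$ otherwise. For every $y\in X$, the projection inequality $\langle\xi_i^k,P_iy-P_ix^k\rangle\le0$ gives

$$d_i(x^k)+\langle\xi_i^k,y-x^k\rangle=\langle\xi_i^k,y-P_ix^k\rangle\le\langle\xi_i^k,y-P_iy\rangle\le d_i(y).$$

Thus $\xi_i^k\in\partial d_i(x^k)$, and averaging over $I(x^k)$ yields (4). Finally, (11) is (3) with $\lambda_k=\mu_kf(x^k)$. We have $\|v^k\|\le1$, and (6) holds with $M=1$. Theorem 2 applies. ∎

## REFERENCES

1. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.
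2. H. H. Bauschke, C. Wang, X. Wang and J. Xu, On the finite convergence of a projected cutter method, *Journal of Optimization Theory and Applications*, 165, (2015), 901–916.
3. D. Butnariu, Generalized gradient methods for solving locally Lipschitz feasibility problems, Technical Report 277, University of Texas at Arlington, December 1990.
4. D. Butnariu, Y. Censor, P. Gurfil and E. Hadar, On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces, *SIAM Journal on Optimization*, 19, (2008), 786–807.
5. D. Butnariu and A. Mehrez, Convergence criteria for generalized gradient methods of solving locally Lipschitz feasibility problems, *Computational Optimization and Applications*, 1, (1992), 307–326.
6. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
7. T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, 6, (1954), 393–404.
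8. B. T. Polyak, Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics*, 9, (1969), 14–29.
9. B. T. Polyak, Random algorithms for solving convex inequalities, in: *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications* (D. Butnariu, Y. Censor and S. Reich, eds.), Elsevier, Amsterdam, 2001, 409–422.
10. E. Raik, A class of iterative methods with Fejér-monotone sequences (in Russian), *Eesti NSV Teaduste Akadeemia Toimetised, Füüsika–Matemaatika*, 18, (1969), 22–26.
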